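\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{PRESTO: Price Refinement and Threshold Pruning for Exact Keyframe Selection in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The keyframe selector FORTE chooses $K$ of $N$ scored frames by maximizing relevance plus a logarithmic coverage reward. Its exact algorithm takes $O(KN)$ time and storage. A recent algorithm for Monge graphs lowers the time to $O(N\log K)$. We introduce PRESTO, which returns an exact maximizer in $O(N)$ expected time and $O(N)$ storage whenever $K\le N^{1/2-\varepsilon}$ and the video has $N^{O(1)}$ frames. This running time is optimal. The scores and the coverage weight are real numbers, with no assumption on their precision or on the gap between the best and second-best selections. For the pools that FORTE builds and a fixed positive coverage weight, we also obtain $O(N\log(2N/K))$ expected time for every $K$, which is linear for $K=\Theta(N)$. Both bounds rest on a new algorithm for graphs without nested edges. It finds a shortest path with any prescribed number of links, for arbitrary real weights, in linear expected time.
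\end{abstract}

\section{Introduction}

A multimodal language model can inspect only a small part of a long video, so a selector must decide which frames it sees. In FORTE, Huang, Xu, Xin and Li \cite{forte} make this decision by maximizing the sum of the relevance scores and a concave reward on the gaps between chosen frames. Their main guarantee \cite[Theorem~3]{forte} is that the best $K$ of $N$ frames can be found in $O(KN)$ time and storage.

The task is an instance of the fixed-link shortest-path problem in a Monge graph. The fastest published algorithm we know for that problem is due to Chi and Lian \cite{chilian}. Here it takes $O(N\log(2+\min\{K,N-K\}))$ time. The logarithm is spent on finding a \emph{price} per frame at which an unconstrained optimum has exactly $K$ frames. Testing a single price takes linear time.

Numerical search alone cannot remove the logarithm. On an evenly spaced pool with zero scores, selections of many different sizes tie at a single price. Tiny scores separate their prices by arbitrarily small amounts, so no accuracy fixed in advance identifies the right one.

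We therefore use numerical search only to expose structure. At polynomial accuracy, the edges that can still be optimal form a graph in which no edge is nested inside another. In such a graph, the exact price at which one edge overtakes a competitor can be found in a single backward sweep. A random price of this kind is a pivot that removes a constant fraction of the remaining choices in expectation.

This paper makes three contributions:
\begin{itemize}
\item We solve the FORTE objective exactly in $O(N)$ expected time for $K\le N^{1/2-\varepsilon}$ and polynomially spread timestamps. For FORTE's own pools and a fixed positive coverage weight, we also achieve this for $K=\Theta(N)$.
\item We solve the fixed-link problem in nest-free graphs in linear expected time, for every link count and arbitrary real weights.
\item We give the deterministic sweep behind this algorithm. It solves a parametric equation exactly without running a separate shortest-path computation for any trial price.
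\end{itemize}

\section{Related Work}

\subsection{Exact Keyframe Selection}

The objective is taken from \cite{forte}. So is the observation that its transitions become lines after exponentiation, with an upper envelope that can be built in linear time. That paper builds one envelope for each of $K$ dynamic-programming layers. We use the construction to represent groups of frames.

\subsection{Fixed-Link Paths in Monge Graphs}

\noindent\textbf{Searching for a price.} Wilber \cite{wilber} solved the unconstrained problem on $n$ vertices in $O(n)$ time. Bein, Larmore and Park \cite{blp} search numerically for a price. They state an $O(n(1+\log(U/\mu)))$ bound for weights at most $U$ and Monge margin $\mu$, which is logarithmic per vertex for our objective. For $k$ links and arbitrary real weights, Aggarwal, Schieber and Tokuyama \cite{ast}, Schieber \cite{schieber} and Wan \cite{wan} use parametric search. Chi and Lian \cite{chilian} obtain $O(n\log k)$ time by merging blocks. We initialize our search with their block lemmas, and we use the path exchanges common to this line of work.

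\medskip
\noindent\textbf{Scaling and pruning.} Reweighting by distances between refinement rounds is the scaling idea of Gabow \cite{gabow}. Pairing candidates and discarding one member of many pairs is the method of Megiddo \cite{megiddo83} and Dyer \cite{dyer}. In their setting the crossing point of a pair takes constant time to compute. Here it is the root of a parametric shortest-path equation. Our sweep keeps an interval around that root, as in parametric search \cite{megiddo79}, but it needs no decision procedure. Nest-free graphs are the one-queue layouts of Heath and Rosenberg \cite{heath}.

\section{Method}

\subsection{Problem Formulation and Overview of PRESTO}

The input consists of timestamps $0\le t_1<\dots<t_N\le T$, scores $r_i\in[0,1]$, a weight $\beta\ge0$ and a budget $1\le K\le N$. Put $\tau=T/(K+1)$. A set $S$ of $K$ frames divides $[0,T]$ into gaps $g_0,\dots,g_K$, and we maximize
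\begin{equation}
F(S)=\sum_{i\in S}r_i+\beta\sum_{\ell=0}^{K}\log(1+g_\ell/\tau).
\end{equation}
As in \cite{forte}, real arithmetic, comparisons and elementary functions have unit cost. We also allow a uniformly random index to be drawn at unit cost.

Consider the positive differences between consecutive members of $0,t_1,\dots,t_N,T$. If $\delta$ is the smallest, the \emph{spread} is $\Phi=T/\delta$. For a constant-rate video spanning $[0,T]$, the spread is at most the number of video frames. The pool is \emph{$G$-regular}, for $G\ge1$, if all these differences lie in $[T/(GN),\,GT/N]$. FORTE's pools are $O(1)$-regular at a fixed frame rate and scoring density: the frame grid bounds the differences from below, and uniform initialization bounds them from above.

\medskip
\noindent\textbf{Selections as paths.} The case $\beta=0$ is linear-time selection, so let $\beta>0$. A frame at time $0$ or $T$ does not affect coverage. We try the at most four choices for such frames, remove them from the pool, and keep $\tau$ unchanged. In each nontrivial case, $k-1$ of the remaining $n-1$ frames must be chosen, where $2\le k<n$, $|k-K|\le1$ and $|n-N|\le1$.

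Renumber these frames $1,\dots,n-1$ and rescale time so that $\tau=1$ and $T=K+1$. Put $t_0=0$, $t_n=T$, $\rho_j=r_j/\beta$ and $\rho_n=0$. The task is to find a shortest $k$-link path from $0$ to $n$ under the weights
\begin{equation}
w(i,j)=-\rho_j-\log(1+t_j-t_i),\qquad i<j.
\end{equation}
For $i<i'<j<j'$, these weights satisfy the strict Monge inequality
\begin{align}
w(i,j')+w(i',j)-w(i,j)-w(i',j')
&=\int_{t_i}^{t_{i'}}\!\!\int_{t_j}^{t_{j'}}\frac{dy\,dx}{(1+y-x)^2}\notag\\
&\ge\frac{\delta^2}{(1+t_{j'}-t_i)^2}\ \ge\ \mu:=\frac1{4\Phi^2}.\label{eq:monge}
\end{align}
We call the edges $(i,j')$ and $(i',j)$ \emph{nested}. A graph on $0,\dots,n$ with increasing edges is \emph{nest-free} if it has no nested pair. Its edges may share endpoints.

\medskip
\noindent\textbf{Prices.} At price $\lambda$, a path $P$ with $|P|$ links costs $w(P)+\lambda|P|$. Let $d_\lambda(j)$ be the least cost from $0$ to $j$. Let $\kappa^-_\lambda(j)$ and $\kappa^+_\lambda(j)$ be the fewest and the most links of a path attaining it. These are the right and left derivatives of the concave function $\lambda\mapsto d_\lambda(j)$. A price is \emph{valid} if $\kappa^-_\lambda(n)\le k\le\kappa^+_\lambda(n)$. Equivalently, it maximizes
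\[
D(\lambda)=d_\lambda(n)-k\lambda .
\]
The \emph{reduced cost} of an edge is
\[
c_\lambda(i,j)=d_\lambda(i)+w(i,j)+\lambda-d_\lambda(j)\ \ge\ 0.
\]

PRESTO has two stages. \emph{Price refinement} approaches a valid price until the edges of small reduced cost form a nest-free graph that contains an optimum. \emph{Threshold pruning} then solves the problem exactly in that graph.

\subsection{Price Refinement}

Suppose $[a,b]$ contains a valid price. As the price rises from $a$ to $b$, the increase in $d_\lambda(j)$ is nondecreasing in $j$. We group consecutive vertices whose increases are nearly equal. The groups form a small Monge graph that approximates $D$ on all of $[a,b]$, so bisection can be run on the small graph.

\begin{theorem}[Price refinement]\label{thm:refine}
Suppose $[a,b]$ contains a valid price and $\kappa^-_a(n)\le4k$. For any integer $2\le q\le n$, a subinterval of length at most $4(b-a)/q$ containing a valid price can be computed deterministically in $O(n+qk^2\log^2n)$ time and $O(n)$ storage.
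\end{theorem}

By \eqref{eq:monge}, two nested edges cannot both have reduced cost below $\mu/2$. Refinement can therefore stop at an accuracy that does not depend on the scores.

\subsection{Threshold Pruning}

Let $H$ be a nest-free graph with arbitrary real weights in which every vertex lies on a path from $0$ to $n$. Its \emph{excess} is $u=|E(H)|-|V(H)|+1$. Its \emph{skeleton} is obtained by suppressing all vertices with in-degree and out-degree one. Each skeleton \emph{arc} represents a path of $H$ and stores that path's weight, link count and last edge. The skeleton has size $O(u+1)$.

\medskip
\noindent\textbf{Thresholds.} A \emph{pair} consists of two edges $e_0=(y_0,v)$ and $e_1=(y_1,v)$ with $y_0<y_1$. A \emph{route} is a path ending with one of them, and its \emph{label} is $0$ or $1$ accordingly. At price $\lambda$, routes are compared lexicographically by the key
\[
\bigl(w(P)+\lambda|P|,\ |P|,\ \operatorname{label}(P)\bigr).
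\]
A route is \emph{best} if it has the least key among routes with the same first vertex.

\begin{theorem}[Thresholds in one sweep]\label{thm:threshold}
Every pair has a threshold $\theta\in[-\infty,\infty]$ such that the best route from $0$ has label $0$ exactly at the prices $\lambda\ge\theta$. Given the skeleton, $\theta$ can be computed deterministically in $O(u+1)$ time.
\end{theorem}

The sweep moves backward from $v$ and maintains an interval containing $\theta$. On this interval, the best cost from the current vertex is a piecewise-linear function of the price. Whenever it has at least five pieces, the label of the third piece shows which end of the interval can be discarded. This conclusion holds whatever the unvisited part of the graph contains. Each vertex therefore stores at most four pieces.

\medskip
\noindent\textbf{Random pivots.} We pair the edges entering each vertex, compute the threshold of one random pair, and test that price. Unless it is valid, the test determines on which side the valid prices lie. Every pair whose threshold lies on the other side loses an edge, and the skeleton shrinks.

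\begin{theorem}[Nest-free graphs]\label{thm:nestfree}
Let $H$ be a nest-free graph on $0,\dots,n$ with real weights that contains a $k$-link path from $0$ to $n$. A shortest such path can be found in $O(n)$ expected time and $O(n)$ storage, for every $k$.
\end{theorem}

Combining the two stages gives our main result.

\begin{theorem}[Exactness and running time]\label{thm:main}
A global maximizer of $F$ over all $K$-frame subsets can be computed with $O(N)$ storage within the following expected times.
\begin{enumerate}
\item[(a)] For fixed $0<\varepsilon<1/2$, every $\beta\ge0$ and every $K\le N^{1/2-\varepsilon}$, the time is $O(N+N\log\Phi/\log N)$. It is $O(N)$ when $\Phi\le N^{O(1)}$.
\item[(b)] For fixed $G$ and $\beta_0>0$, every $G$-regular pool, every $\beta\ge\beta_0$ and every $K$, the time is $O(N\log(2N/K))$.
\end{enumerate}
The output is always optimal. The expectation is over the algorithm's own random choices.
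\end{theorem}

All proofs are in the appendix.

\section{Computational Cost}

Table~\ref{tab:cost} compares the guarantees on FORTE's pools. The results are theoretical, and we report no experiments. The objective is unchanged, so PRESTO and FORTE select the same frames up to ties.

\begin{table}[h]
\centering
\caption{Time for exact selection on $O(1)$-regular pools with fixed $\beta>0$. Our bounds are expected times.}
\label{tab:cost}
\begin{tabular}{lccc}
\toprule
Method & $K=N^{\alpha}$, $0<\alpha<1/2$ & $K=\alpha N$, $0<\alpha<1$ & Storage\\
\midrule
FORTE \cite{forte} & $O(N^{1+\alpha})$ & $O(N^2)$ & $O(KN)$\\
Chi and Lian \cite{chilian} & $O(N\log N)$ & $O(N\log N)$ & $O(N)$\\
\textbf{PRESTO} & $O(N)$ & $O(N)$ & $O(N)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Optimality.} For $K=\Theta(N)$, writing the output takes $\Omega(N)$ time. For $K\le N/2$, give one uniformly random frame score $1$ and all others score $0$, and take $\beta<1/\log(K+2)$. Exchanging one frame loses at most $\log(K+2)$ in coverage (Appendix~\ref{app:a}), so every optimum contains the special frame. An exact algorithm must read scores until it finds that frame or at most $K$ scores remain unread. This takes $\Omega(N)$ expected time.

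\medskip
\noindent\textbf{Scope.} We do not prove a linear bound for budgets between $N^{1/2-o(1)}$ and $o(N)$, or for superpolynomial spread. The algorithm of \cite{chilian} remains available in those cases. Both restrictions come from the first stage, since Theorem~\ref{thm:nestfree} has neither.

\section{Conclusion}

The relevance--coverage objective of FORTE can be maximized exactly in linear expected time for budgets up to $N^{1/2-\varepsilon}$ on polynomially spread timestamps. With a fixed positive coverage weight, the same holds for linear budgets on regular pools. Exactness for real scores comes from a linear expected-time algorithm for nest-free graphs. Linear time for the intermediate budgets and a deterministic linear bound remain open.

\appendix
\bigskip
\noindent The proofs are arranged in three parts:
\begin{enumerate}
\item Appendix~\ref{app:refine} states the known results we use and proves Theorem~\ref{thm:refine}.
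\item Appendix~\ref{app:prune} proves Theorems~\ref{thm:threshold} and~\ref{thm:nestfree}. It uses no outside results.
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main}.
\end{enumerate}

\section{Guarantees for Price Refinement}\label{app:refine}

\subsection{Known Facts about Monge Graphs}

A Monge graph has all edges $i<j$ on $0,\dots,n$, and the left side of \eqref{eq:monge} is always nonnegative. Weight queries have unit cost in the following statements.
\begin{itemize}
\item[(M1)] For a given $\lambda$, all $d_\lambda(j)$ and $\kappa^\pm_\lambda(j)$, together with a shortest-path tree, can be computed in $O(n)$ time and storage. Both counts are nondecreasing in $j$. See \cite{wilber} and \cite[Section~3]{wan}.
\item[(M2)] The least weight of an $m$-link path is convex in $m$ \cite[Lemma~3.5]{chilian}. Hence a shortest $k$-link path has least cost at every valid price.
\item[(M3)] Given a shortest $m$-link path with $m<n$, a shortest $(m+1)$-link path can be found in $O(n)$ time and storage \cite[Lemma~4.5]{chilian}.
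\item[(M4)] Fix a price and a set of required vertices. Dropping one required interior vertex changes the fewest and the most links of a least-cost path by at most one each \cite[Lemma~4.6]{chilian}.
\end{itemize}

\subsection{One Refinement Round}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Let $\Delta=b-a>0$ and $\eta=\Delta/(4kq)$. For $\lambda\in[a,b]$ put
\begin{equation}\label{eq:psi}
\psi_\lambda(j)=d_\lambda(j)-d_a(j)=\int_a^\lambda\kappa^-_z(j)\,dz .
\end{equation}
By (M1) and concavity, for $i\le j$ we have
\begin{equation}\label{eq:sandwich}
0\le\psi_\lambda(j)-\psi_\lambda(i)\le\psi_b(j)-\psi_b(i),
\qquad \psi_\lambda(n)\le4k(\lambda-a).
\end{equation}
The shortest-path recurrence becomes
\begin{equation}\label{eq:rec}
\psi_\lambda(j)=\min_{i<j}\{\psi_\lambda(i)+c_a(i,j)+\lambda-a\}.
\end{equation}

\noindent\textbf{Groups.} Compute $\psi_b$ and scan the vertices in order. Start a new group whenever $\psi_b$ exceeds its value at the current group's first vertex by more than $\eta$. Make $\{n\}$ a group of its own. By \eqref{eq:sandwich}, this gives intervals $X_0,\dots,X_s$ with $s\le16qk^2+1$, and every $\psi_\lambda$ varies by at most $\eta$ on each of them. Let $y_J$ be the first vertex of $X_J$, and define
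\[
\tilde c(I,J)=\min_{x\in X_I}c_a(x,y_J)\ \ge\ 0\qquad(I<J).
\]
These weights are Monge. For $I<I'<J<J'$, let $x$ attain $\tilde c(I,J')$ and let $x'$ attain $\tilde c(I',J)$. Then $x<x'<y_J<y_{J'}$, and \eqref{eq:monge}, which also holds for reduced costs, gives
\[
\tilde c(I,J)+\tilde c(I',J')\le c_a(x,y_J)+c_a(x',y_{J'})\le\tilde c(I,J')+\tilde c(I',J).
\]

\noindent\textbf{Weight queries.} Minimizing $c_a(x,y_J)$ over $X_I$ is the same as maximizing the lines $e^{-d_a(x)}(1+t-t_x)$ at $t=t_{y_J}$. Following \cite{forte}, discard $x$ if an earlier vertex of $X_I$ has at least the same slope. That earlier line is higher at every query point. The remaining slopes increase, so a stack builds their upper envelope in $O(|X_I|)$ time. Binary search then answers each query in $O(\log n)$ time.

\medskip
\noindent\textbf{Approximation.} Let $\tilde\psi_\lambda(J)$ be the distance from $0$ to $J$ under the weights $\tilde c+\lambda-a$. We claim that
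\begin{equation}\label{eq:approx}
\tilde\psi_\lambda(s)\le\psi_\lambda(n)\le\tilde\psi_\lambda(s)+\Delta/q .
\end{equation}
A minimizer $x$ in \eqref{eq:rec} for $j=y_J$ lies in some $X_I$ with $I<J$, and $\psi_\lambda(x)\ge\psi_\lambda(y_I)$. Induction on $J$ gives $\tilde\psi_\lambda(J)\le\psi_\lambda(y_J)$, which proves the first inequality.

For the second, \eqref{eq:rec} gives, for all $I<J$,
\[
\psi_\lambda(y_J)\le\psi_\lambda(y_I)+\eta+\tilde c(I,J)+\lambda-a .
\]
Sum this along a shortest group path. If that path has $m$ links, then $m(\lambda-a)\le\tilde\psi_\lambda(s)\le4k(\lambda-a)$. For $\lambda>a$ the total error is therefore $m\eta\le\Delta/q$. For $\lambda=a$ both distances are zero.

\medskip
\noindent\textbf{Bisection.} The function $\tilde D(\lambda)=d_a(n)+\tilde\psi_\lambda(s)-k\lambda$ is concave. A supergradient is obtained from (M1) in $O(s\log n)$ time. After $\lceil\log_2q\rceil$ bisections we have a point $\tilde\lambda$ within $\Delta/q$ of a maximizer $\lambda^\circ$ of $\tilde D$ on $[a,b]$.

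By \eqref{eq:approx}, $D(\lambda^\circ)\ge\max D-\Delta/q$. The slopes of $D$ are integers, so $D$ falls at rate at least one away from the interval of valid prices. The valid price nearest to $\lambda^\circ$ is thus within $\Delta/q$ of it. It lies in $[a,b]$, because $[a,b]$ contains both $\lambda^\circ$ and a valid price. Return $[a,b]\cap[\tilde\lambda-2\Delta/q,\tilde\lambda+2\Delta/q]$. The time is $O(n+s\log^2n)$, and the storage is $O(n)$ since $s\le n$.
\end{proof}

\section{Guarantees for Threshold Pruning}\label{app:prune}

Throughout this appendix, paths, distances and valid prices refer to a nest-free graph $H$.

\subsection{Paths in Nest-Free Graphs}

\begin{lemma}[Meeting]\label{lem:meet}
If paths $(p_0,\dots,p_s)$ and $(q_0,\dots,q_s)$ satisfy $p_0\le q_0$ and $p_s\ge q_s$, then $p_i=q_i$ for some $i$.
\end{lemma}
\begin{proof}
Take the least $i$ with $p_i\ge q_i$. If $p_i>q_i$, then $i>0$ and $p_{i-1}<q_{i-1}<q_i<p_i$. These are nested edges.
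\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
At a valid price, some least-cost path from $0$ to $n$ has exactly $k$ links. It is a shortest $k$-link path and can be found in $O(n)$ time.
\end{lemma}
\begin{proof}
Distinct edges $(i,j)$ of $H$ have distinct sums $i+j$, so there are at most $2n$ edges. In linear time, compute least-cost paths $P=(p_i)$ and $Q=(q_i)$ with the fewest and the most links. Put $s=k-|P|\ge0$. Since $p_0\le q_s$ and $p_{|P|}=n\ge q_k$, Lemma~\ref{lem:meet} gives an index $i$ with $p_i=q_{i+s}$. Follow $Q$ to this vertex and $P$ afterwards. Prefixes of least-cost paths have least cost, so the new path has least cost. It has $k$ links.
\end{proof}

\subsection{Locating a Threshold from an Intermediate Vertex}

Fix a pair entering $v$. For a route $P$, let $P[i]$ be the vertex $i$ links before its end, so $P[0]=v$. Call $P$ \emph{good at $\lambda$} if each of its suffixes with $1,\dots,|P|-1$ links is best at $\lambda$.

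Best routes are good. More generally, a route is good if it has the least key among routes from $x$ whose first edge lies in a prescribed set. Indeed, improving a proper suffix would improve the key without changing the first edge.

\begin{lemma}[Labels order routes]\label{lem:order}
Let $P_0$ have label $0$ and $P_1$ have label $1$. Suppose each is good at some price, not necessarily the same. Then $P_0[i]\le P_1[i]$ for $1\le i\le\min\{|P_0|,|P_1|\}$.
\end{lemma}
\begin{proof}
We have $P_0[1]<P_1[1]$. If $P_0[i]>P_1[i]$, Lemma~\ref{lem:meet} gives $P_0[h]=P_1[h]$ for some $1<h<i$. The two $h$-link suffixes start at the same vertex, and each is best at some price. They have equal link counts, so the comparison of their keys is the same at every price. Their keys must therefore be equal. But their labels differ.
\end{proof}

\begin{lemma}[Counts agree locally]\label{lem:count}
Let $R$ be a best route from $0$ at price $\lambda$, and let $P$ be a route from $x$ that is good at $\lambda$. Let $j$ be the least index with $R[j]\le x$. Then $|P|-1\le j\le|P|+1$.
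\end{lemma}
\begin{proof}
Suppose $j\le|P|-2$. Then $R[0]>P[1]$ and $R[j]\le x<P[j+1]$. By Lemma~\ref{lem:meet}, $R[h]=P[h+1]$ for some $0<h<j$.

Suppose instead $j\ge|P|+2$. Then $R[1]<P[0]$ and $R[|P|+1]>x=P[|P|]$. Hence $R[h+1]=P[h]$ for some $0<h<|P|$.

In either case, the two suffixes from the common vertex are both best at $\lambda$ but have different link counts. This is impossible.
\end{proof}

\noindent\textbf{Existence of the threshold.} Let $R_0$ and $R_1$ be best routes from $0$ at prices $\lambda_0$ and $\lambda_1$, with labels $0$ and $1$. Equal link counts would force equal keys, as in Lemma~\ref{lem:order}. If $|R_0|>|R_1|=i$, then $R_0[i]>0=R_1[i]$, which contradicts that lemma. Hence $|R_0|<|R_1|$. The link count of a best route is nonincreasing in the price, so $\lambda_0>\lambda_1$.

Ties in cost are resolved in favor of fewer links, so the best label is a right-continuous step function of the price. It therefore equals $0$ exactly for $\lambda\ge\theta$, for some $\theta\in[-\infty,\infty]$.

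\begin{lemma}[Local test]\label{lem:local}
Let $P$ and $P'$ be routes from the same vertex $x$ that are good at $\lambda$ and $\lambda'$, respectively. Suppose $|P|\ge|P'|+2$.
\begin{enumerate}
\item[(i)] If $P$ has label $0$, then $\theta\le\lambda'$.
\item[(ii)] If $P'$ has label $1$, then $\theta>\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $R'$ be best from $0$ at $\lambda'$. Lemma~\ref{lem:count}, applied to $R'$ and $P'$, gives an index $j$ with $1\le j\le|P'|+1<|P|$ and $R'[j]\le x<P[j]$. By Lemma~\ref{lem:order}, $R'$ cannot have label $1$.

(ii) Let $R$ be best from $0$ at $\lambda$. The index in Lemma~\ref{lem:count} for $R$ and $P$ is at least $|P|-1>|P'|$. Thus $R[|P'|]>x=P'[|P'|]$. By Lemma~\ref{lem:order}, $R$ cannot have label $0$.
\end{proof}

\subsection{The Backward Sweep}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Existence was shown above. The excess satisfies
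\begin{equation}\label{eq:excess}
u=\sum_{z\ne0}(\operatorname{indeg}z-1)=\sum_{z\ne n}(\operatorname{outdeg}z-1).
\end{equation}
The skeleton therefore has at most $2u+2$ vertices and $3u+1$ arcs. It contains $v$.

Represent a route by its weight, link count and label. A nonempty table of such triples divides a price interval into \emph{pieces}, the maximal intervals on which one triple has the least key. Each breakpoint belongs to the piece on its right. Link counts strictly decrease from each piece to the next.

Maintain an interval $J=[\alpha,\gamma)$, initially the whole real line, with $\alpha\le\theta\le\gamma$. Process the skeleton vertices $x<v$ in decreasing order. Start the table of $x$ empty, and handle the arcs $x\to z$ one at a time:
\begin{enumerate}
\item If the arc ends with $e_0$ or $e_1$, add its triple. If $z<v$, add the triples of $z$, extended by the arc. Otherwise add nothing.
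\item Compute the pieces of the table on $J$.
\item While there are at least five pieces, inspect the third. If its label is $0$, remove the fifth and all later pieces from $J$. If its label is $1$, remove the first piece from $J$.
\item Keep only the triples of the remaining pieces.
\end{enumerate}

The interval $J$ only shrinks, so tables computed earlier remain correct on it. By induction, at every $\lambda\in J$ the table of $x$ gives the least key among routes that begin with an arc already handled. The route of a piece is consequently good at every price in that piece.

Step~3 preserves $\alpha\le\theta\le\gamma$, as follows. Pieces two positions apart differ by at least two links. If the third piece has label $0$, Lemma~\ref{lem:local}(i) shows that $\theta$ is at most the left end of the fifth. If it has label $1$, Lemma~\ref{lem:local}(ii) shows that $\theta$ exceeds every price in the first.

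At the end, the table of $0$ gives the best label throughout $J$. Thus $\theta$ is the left end of the first piece with label $0$, or $\gamma$ if there is no such piece. Stored tables have at most four triples, so each arc takes $O(1)$ time.
\end{proof}

\subsection{Exact Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:nestfree}]
Delete the vertices that lie on no path from $0$ to $n$, and build the skeleton. Put $\Lambda=1+\sum_e|w(e)|$, summed over the original edges. Two paths with different link counts can tie only at a price in $(-\Lambda,\Lambda)$. While $u>0$, perform the following round.
\begin{enumerate}
\item At each vertex, form as many disjoint pairs of entering edges as possible. By \eqref{eq:excess}, there are $m\ge u/2$ pairs.
\item Choose one pair uniformly at random and compute its threshold. Replace $\pm\infty$ by $\pm\Lambda$, and call the result $p$.
\item Compute $d_p$ and $\kappa_p^\pm$ on the skeleton. If $p$ is valid, expand the arcs and finish by Lemma~\ref{lem:interp}.
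\item If $\kappa_p^-(n)>k$, delete $e_1$ from every pair whose threshold is at most $p$. If $\kappa_p^+(n)<k$, delete $e_0$ from every pair whose threshold is at least $p$.
\item Delete the vertices that no longer reach $n$, and update the skeleton.
\end{enumerate}
If $u=0$, the graph is a single path, which we return.

\medskip
\noindent\textbf{Time per round.} Step~4 does not require computing the other thresholds. A threshold is at most $p$ exactly when the best label at $p$ is $0$. That label is read from $d_p$ and $\kappa^-_p$ at the tails of the two arcs. A threshold is at least $p$ exactly when the best label just below $p$ is $1$. That label is read from $d_p$ and $\kappa^+_p$, with ties in cost now resolved in favor of more links.

We keep the path of each arc as a linked list, so concatenating two arcs takes constant time. By Theorem~\ref{thm:threshold}, a round takes $O(u)$ time. The final expansion takes $O(n)$ time and occurs once.

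\medskip
\noindent\textbf{Correctness.} The current graph has a $k$-link path, so the extreme slopes of $d_\lambda(n)$ bracket $k$. Hence a valid price $\lambda^*$ exists. By Lemma~\ref{lem:interp}, the least weight of a $k$-link path is $d_{\lambda^*}(n)-k\lambda^*$.

Suppose $\kappa^-_p(n)>k$. Then $\lambda^*>p$ by concavity. At every price $\lambda>p$, each deleted edge has a surviving partner through which its head is reached at no greater cost. Induction along the vertex order shows that step~4 preserves all distances from $0$ at these prices. In particular, it preserves the value and both one-sided derivatives of $d_\lambda(n)$ at $\lambda^*$. So $\lambda^*$ remains valid, and Lemma~\ref{lem:interp} shows that a $k$-link path of the same least weight survives. If $\kappa_p^+(n)<k$, the same argument applies to the prices $\lambda<p$. Step~5 removes no path from $0$ to $n$.

\medskip
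\noindent\textbf{Progress.} Sort the pairs by threshold, breaking ties in a fixed order. Suppose the $i$th pair is chosen and the round does not finish. Then step~4 deletes at least $\min\{i,m+1-i\}$ edges. This also holds for an infinite threshold: at $p=-\Lambda$ only the first case of step~4 can occur, and at $p=\Lambda$ only the second.

The expected number of deletions is therefore at least $m/4\ge u/8$. Every vertex other than $0$ keeps an entering edge, so each deletion lowers the in-degree sum in \eqref{eq:excess} by one. Step~5 cannot raise that sum. The expected excess after the round is thus at most $7u/8$. The initial excess is $O(n)$, and summing the geometric series gives $O(n)$ expected time. The storage is always $O(n)$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

We return to the complete graph with weights $w$. Let $P^*$ be a shortest $k$-link path. For a price $a$ and a number $\xi\ge0$, define
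\[
H(a,\xi)=\{(i,j):c_a(i,j)\le\xi\}.
\]
By Theorem~\ref{thm:nestfree} and the next lemma, it suffices to find $a$ and $\xi$ for which $H(a,\xi)$ is nest-free and contains $P^*$.

\begin{lemma}[Listing the edges]\label{lem:list}
If $H(a,\xi)$ is nest-free, it can be constructed in $O(n)$ time.
\end{lemma}
\begin{proof}
Let $\pi(j)$ be the parent of $j$ in a shortest-path tree at price $a$. Set $\pi(0)=0$ and $\pi(n+1)=n-1$. The tree edges belong to $H(a,\xi)$, so $\pi$ is nondecreasing. An edge $(i,j)$ of $H(a,\xi)$ is not nested with the tree edges entering $j-1$ or $j+1$. Hence $\pi(j-1)\le i\le\pi(j+1)$. These ranges contain at most $3n$ candidates in total, and we test each one.
\end{proof}

\subsection{Budgets below the Square Root}\label{app:a}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $N$ exceeds a constant depending on $\varepsilon$. In particular, $4k<n$.

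\medskip
\noindent\textbf{Bounding the weights.} Subtract the $(k-1)$st largest of $\rho_1,\dots,\rho_{n-1}$ from all of them. Then clip them to $[-Z,Z]$, where $Z=1+\log(1+T)$. This takes linear time. The subtraction does not change the maximizers, and we check that clipping does not either.

The function $f(g)=\log(1+g)$ is increasing and subadditive. Inserting a frame therefore never lowers coverage. Deleting a frame between gaps $g$ and $g'$ lowers it by
\begin{equation}\label{eq:loss}
f(g)+f(g')-f(g+g')\le\min\{f(g),f(g')\}\le\log(1+T).
\end{equation}
Call a frame \emph{high} if its shifted score is at least $Z$, and \emph{low} if it is at most $-Z$. Fewer than $k-1$ shifted scores are positive, and at least $k-1$ are nonnegative. A selection that omits a high frame thus contains a frame of nonpositive score. A selection that contains a low frame omits one of nonnegative score. In either case an exchange gains at least $Z-\log(1+T)>0$, both before and after clipping.

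All maximizers of either objective therefore contain every high frame and no low frame. On such selections the two objectives differ by a constant, which proves the claim. We now have $|w|\le U:=2Z=O(\log N)$, and \eqref{eq:monge} is unaffected.

\medskip
\noindent\textbf{An initial interval.} This step follows Chi and Lian. Cut $0,\dots,n$ into $k$ consecutive blocks of length at most $\lceil n/k\rceil$, with neighboring blocks sharing an endpoint. Start with one link per block. Then add $2k$ links one at a time, each in a block where the least weight falls the most. With (M3) and a heap, this takes $O(n+k\log k)=O(n)$ time.

Let $a_0$ be the last saving taken. By (M2), all savings taken are at least $a_0$ and all others are at most $a_0$. The resulting $3k$-link path therefore has least cost at price $a_0$ among paths through the cuts. Applying (M4) to the $k-1$ cuts gives
\[
\kappa^-_{a_0}(n)\le4k<n,\qquad \kappa^+_{a_0}(n)\ge2k .
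\]
Inserting a vertex changes the weight of a path by at most $3U$. Hence only the direct edge has least cost at prices above $3U$, and only the full path has least cost at prices below $-3U$. It follows that $|a_0|\le3U$ and that $[a_0,4U]$ contains a valid price.

\medskip
\noindent\textbf{Refinement.} Apply Theorem~\ref{thm:refine} repeatedly with $q=\lceil n^\varepsilon\rceil$, until the interval $[a,b]$ has length at most $\mu/(9k)$. The hypothesis $\kappa_a^-(n)\le4k$ persists because $a\ge a_0$. Since $qk^2\log^2n=O(n)$, each round takes $O(n)$ time. The number of rounds is
\[
O\!\left(1+\frac{\log(kU/\mu)}{\log n}\right)=O\!\left(1+\frac{\log\Phi}{\log N}\right).
\]

Let $\lambda^*\in[a,b]$ be valid. By (M2) and concavity,
\[
\sum_{(i,j)\in P^*}c_a(i,j)=w(P^*)+ka-d_a(n)=D(\lambda^*)-D(a)\le3k(b-a)\le\mu/3 .
\]
All terms are nonnegative, so $P^*$ lies in $H(a,\mu/3)$. By \eqref{eq:monge}, the reduced costs of two nested edges sum to at least $\mu$. Hence $H(a,\mu/3)$ is nest-free.
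\end{proof}

\subsection{Regular Pools}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the original scores $\rho_j\in[0,1/\beta_0]$. Consecutive timestamps differ by at least $\delta_0=K/(GN)\le1$ and by at most $2G$. Also $T\le k+2\le2k$. Put $C=2+1/\beta_0$.

\medskip
\noindent\textbf{An initial interval.} At price $0$ the full path has least cost, so $\kappa^+_0(n)=n$. At price $C$, a least-cost path with at least two links has no gap of length at most $2$. Otherwise, by \eqref{eq:loss}, deleting an interior endpoint of that gap would save $C$ and lose at most $1/\beta_0+\log3<C$. Thus $\kappa^-_C(n)\le\max\{1,T/2\}\le k$, and $[0,C]$ contains a valid price.

\medskip
\noindent\textbf{Edges of small reduced cost are short.} Let $\lambda\in[0,C]$ and suppose $g=t_j-t_i\ge4G$. Some frame $x$ lies in the middle half of $[t_i,t_j]$. Comparing the edge with the path through $x$ gives
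\[
c_\lambda(i,j)\ge w(i,j)-w(i,x)-w(x,j)-\lambda\ge2\log(1+g/4)-\log(1+g)-C .
\]
The right side tends to infinity with $g$. So there is a constant $L=L(G,\beta_0)$ such that $c_\lambda(i,j)\le1$ implies $t_j-t_i\le L$.

Put $\xi=\delta_0^2/(3(1+L)^2)\le1$. By \eqref{eq:monge}, two nested edges whose outer edge has length at most $L$ have reduced costs summing to at least $3\xi$. Hence $H(a,\xi)$ is nest-free for every $a\in[0,C]$.

\medskip
\noindent\textbf{Bisection.} Using (M1), bisect $[0,C]$ until an interval $[a,b]$ of length at most $\xi\delta_0/L$ contains a valid price $\lambda^*$. This takes $O(\log(2N/K))$ linear-time steps.

Every $j\ge1$ has an optimal predecessor at most $j-1$, so (M1) gives $\kappa^-_\lambda(j)\le\kappa^-_\lambda(j-1)+1$ at every price. Let $(i,j)$ be an edge of $P^*$. By (M2), $c_{\lambda^*}(i,j)=0$, and therefore $j-i\le L/\delta_0$. With $\psi$ as in \eqref{eq:psi},
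\[
c_a(i,j)=\psi_{\lambda^*}(j)-\psi_{\lambda^*}(i)-(\lambda^*-a)\le(b-a)(j-i)\le\xi .
\]
Thus $P^*$ lies in $H(a,\xi)$. Lemma~\ref{lem:list} and Theorem~\ref{thm:nestfree} complete the proof.
\end{proof}

\end{document}
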